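# The Time–Memory Law of Multi-Agent Policy Seeking via Best Response

Claude

*Autonomous unpublished manuscript*

**Abstract**—A training system for multi-agent learning stores some policies and calls a best response oracle until it finds a sink equilibrium. We determine how its running time depends on its memory. Let $N$ bound the number of joint strategies reachable from any one by strict best responses. With two agents and unique best responses, $O(N)$ time and two stored joint strategies suffice. We show that a third agent with only two policies changes the answer completely. With room for a fixed number $m$ of policies, the optimal worst-case time is $\exp(N^{1/m+o(1)})$. For $\log N\le m\le N$, it is $\exp\Theta(\log N+\log^2(N/m))$. In particular, polynomial time is possible exactly when $m\ge N/2^{O(\sqrt{\log N})}$. The lower bounds are unconditional, allow arbitrary randomized computation and arbitrary encodings of the memory, and already hold for finding the unique pure Nash equilibrium of a weakly acyclic game. The algorithms apply to any number of agents and return a reachable sink equilibrium whose cycle-based metric is within a given tolerance of the best.

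## I. Introduction

*Motivation and problem description:* Much of multi-agent reinforcement learning is built from one operation: freeze all agents but one and train a best response. Methods differ in what they keep between these calls. Plain self-play keeps the current joint strategy, whereas double oracle and its successors keep every policy they have produced [3], [4].

Yan *et al.* [1] made memory an explicit resource. They rank policies through the sink equilibria [2] of the strict best response graph, and they design a training system that stores $m$ joint strategies. If $m$ exceeds a suitable multiple of the longest cycle in a sink equilibrium, then only the sink equilibrium with the best cycle-based metric is stochastically stable.

This guarantee concerns infinite time and vanishing noise. It leaves open how long training must take when only $m$ policies can be stored, and hence whether the large populations used in practice are necessary. We answer this question for all training systems that access the game through best responses and payoff evaluations. We measure a game by its *reach* $N$, the largest number of joint strategies reachable from a single one. With unlimited memory, $N$ oracle calls reveal every reachable sink equilibrium. Any further cost is therefore due to memory alone.

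*Literature review:* Sink equilibria were introduced in [2], and a variant underlies $\alpha$-rank [5]. Finite-memory rules are known to converge asymptotically in weakly acyclic games [6], [7]. Sink equilibria can be computed in near-linear time from a payoff table [10], while the associated decision problems are PSPACE-complete for several succinct representations [8]–[10]. These results do not relate time to memory. Communication and query lower bounds for equilibria, such as [11], [12], hold even with unlimited memory, so they cannot show that memory helps. Memory–query tradeoffs are known in convex optimization [13]. We know of none for sink equilibria.

The closest work concerns directed reachability. Our algorithms adapt Savitch's recursion [14], its randomized version by Gopalan, Lipton and Mehta [15], and the algorithm of Barnes *et al.* [16], with random landmarks as in [17].

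Lower bounds for reachability are known for automata that move pebbles along edges. The space bounds of [18]–[20] correspond to a time of $\exp(N^{\Omega(1/m)})$ with $m$ pebbles. Edmonds, Poon and Achlioptas [21] proved a time bound of $2^{\Omega(\log^2N)}$ for space $N^{1-\eta}$. For larger space, their exponent loses a factor $\log\log N$. These automata can visit a node only by carrying a pebble to it. A training system may also compress, combine or guess policies.

Our lower bounds cover all such systems, identify the exact exponent $1/m$, and have no $\log\log N$ loss. Three of their ingredients come from earlier work:

- recursively built hard graphs [18], [21];
- a union bound over the memory content at the start of a time window [22];
- recovering pebbles from an arbitrary algorithm by means of random labels [23].

*Contributions:* We prove the following results.

1. For $m\le\log N$, the logarithm of the optimal training time is $N^{1/m}$, up to powers of $\log N$. For every fixed $m$, there are games on which one more stored policy reduces the time from exponential to polynomial.
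2. For $\log N\le m\le N$, this logarithm is $\Theta(\log N+\log^2(N/m))$. Thus the time is $N^{\Theta(\log N)}$ throughout the range $\log N\le m\le N^{0.99}$, and polynomial time requires room for $N^{1-o(1)}$ policies.
3. The same law governs finding any sink equilibrium and finding a nearly best reachable one. The lower bounds use three agents, zero-one payoffs, unique best responses and a single sink equilibrium. They also allow best responses to explicitly listed mixtures.

*Paper organization:* Section II defines the model. Section III gives the algorithms and Section IV the lower bounds. Section V combines them, and Section VI concludes.

*Notation:* We write $[k]=\{1,\dots,k\}$ and use $\mathbb 1[\cdot]$ for an indicator. The symbol $\log$ denotes the binary logarithm, and $\tilde\Theta$ hides powers of $\log N$.

## II. Preliminaries

This section recalls the setting of [1] and defines a general training system.

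### A. Meta Games and Sink Equilibria

A meta game has $n$ agents, finite policy sets $\mathcal S^i$, and payoffs $J^i$ on the set $\mathcal S=\prod_i\mathcal S^i$ of joint strategies. In [1], the policies are the stationary deterministic policies of a discounted stochastic game. Every finite game arises in this way from a stochastic game with one state.

**Assumption 1** (Payoffs). All payoffs lie in $[0,1]$, and every agent has exactly one best response to each choice of the others' policies.

The *strict best response graph* has an edge $s\to s'$ if $s'\ne s$ is obtained from $s$ by replacing one agent's policy with its best response. A joint strategy with no such edge is a pure Nash equilibrium (PNE). We add a loop at each PNE. The game is *weakly acyclic* if a PNE is reachable from every joint strategy.

The performance of $s$ is $W(s)=\sum_iw^iJ^i(s)$, for given nonnegative weights that sum to one.

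**Definition 2** (Sink equilibrium and cycle-based metric [1], [2]). A sink equilibrium is a strongly connected component $Q$ with no outgoing edge. Its cycle-based metric $M_c(Q)$ is the least average of $W$ over the nodes of a directed cycle in $Q$.

**Definition 3** (Reach). Let $R(s)$ be the set of joint strategies reachable from $s$, including $s$. The reach of the game is $\max_s|R(s)|$.

Throughout, $N\ge2$ is an upper bound on the reach.

### B. Training Systems

An *oracle call* at $s$ returns all payoffs at $s$ and every agent's best response to $s$. A *round* is a batch of calls chosen before any of them is answered.

**Definition 4** (Training system). A $(B,T)$-system knows the policy sets, the bound $N$ and an initial joint strategy $s_0$, but not the payoffs. It has $B$ bits of memory, initially zero, and a read-only random tape independent of the game. It runs for $T-1$ phases. In each phase it reads its memory, makes at most $T$ calls in two successive rounds, and overwrites its memory. In the last phase it outputs a joint strategy. Its decisions are arbitrary functions of the phase number, the tape, the memory and the answers received in the current phase.

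Computation and scratch space within a phase are free. The perturbed dynamics of [1], with finite-precision payoffs, is an example: its first round trains a best response, and its second evaluates the new joint strategy.

**Definition 5** (Seeking problems). A system solves *sink seeking* on a class of games if, for every game in the class and every $s_0$, its output lies in a sink equilibrium with probability at least $2/3$. For $\delta\in(0,1)$, it solves *$\delta$-optimal seeking* if, with the same probability, its output lies in a sink equilibrium $Q\subseteq R(s_0)$ such that $M_c(Q)\ge M_c(Q')-\delta$ for all sink equilibria $Q'\subseteq R(s_0)$.

We compare with reachable sink equilibria because an isolated PNE can be hidden at a random joint strategy, where no amount of memory helps to find it. Restarts extend the search to other parts of $\mathcal S$.

With two agents both problems are easy. After the first move, at most one agent can move at a time, so $R(s_0)$ consists of at most two paths ending in cycles. Following each path for $N$ steps, and then once around its cycle, takes $O(N)$ phases and two stored joint strategies. Our lower bounds concern the following small extension of this case.

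**Definition 6** (The class $\mathcal G(\ell,N)$). This class consists of the three-agent games that satisfy Assumption 1, have reach at most $N$, and have $\mathcal S^1=\mathcal S^2=\{0,1\}^\ell$ and $\mathcal S^3=\{0,1\}$.

## III. Policy Seeking with Limited Memory

We give one algorithm for small memory and one for large memory. Both use the following reduction.

Let $P=\lceil2/\delta\rceil$, and give every edge leaving $s$ the integer weight $\tilde W(s)=\lfloor PW(s)\rfloor$. Let $\tilde M(Q)$ be the least mean weight of a cycle in $Q$. Closed walks decompose into cycles, so this is also the least mean weight of a nonempty closed walk in $Q$. Since
$$PM_c(Q)-2<\lfloor\tilde M(Q)\rfloor\le PM_c(Q),$$
it suffices to maximize $\lfloor\tilde M(Q)\rfloor$. Moreover,
$$u\text{ lies in a sink equilibrium}\iff u\in R(u')\text{ for all }u'\in R(u), \tag{1}$$
and in that case the sink equilibrium is $R(u)$.

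### A. Perturbed Dynamics with Checkpoints

Use the tape to define a uniformly random *fingerprint* $\phi:\mathcal S\to[10N^2]$. It is injective on $R(s_0)$ with probability at least $0.95$.

The *marked graph* lets a walk record one of its positions and measure its length and weight from there. Its nodes are pairs $(s,\tau)$. Here $\tau$ is either blank, written $\bot$, or a triple $(a,r,c)$ with $a\in[10N^2]$, $0\le r\le N$ and $0\le c\le PN$. For every edge $s\to s'$ and every $r<N$, it has the edges
$$(s,\bot)\to(s',\bot),\qquad (s,(a,r,c))\to(s',(a,r+1,c+\tilde W(s))).$$
It also has the edges $(s,\bot)\to(s,(\phi(s),0,0))$. Every node reachable from $v_0=(s_0,\bot)$ is within distance $2N$ of $v_0$.

The *key* of $(s,\tau)$ is $(\phi(s),\tau)$. Let $\Lambda$ be the number of possible keys, adding unused keys if necessary so that $\Lambda\ge n+2$. Then $\Lambda=(nN/\delta)^{O(1)}$. Set
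$$b=\lceil(2N)^{1/m}\rceil,\qquad \epsilon=(2\Lambda)^{-b}.$$
Table I defines the dynamics.

**Table I. Perturbed best response dynamics with checkpoints**

| Procedure | Rule |
|---|---|
| $\mathrm{Jump}_0(v)$ | Call the oracle at the joint strategy of $v$. Return a uniformly random element of the set consisting of $v$ and its out-neighbors. |
| $\mathrm{Seek}_j(v,\kappa)$, $j\ge1$ | Keep $v$ as a checkpoint and repeat the following trial. Starting from $v$, apply $\mathrm{Jump}_{j-1}$ $b$ times in succession. If the result has key $\kappa$, return it. Otherwise, with probability $\epsilon$, give up and return $v$. |
| $\mathrm{Jump}_j(v)$, $j\ge1$ | Return $\mathrm{Seek}_j(v,\kappa)$ for a uniformly random key $\kappa$. |

**Lemma 7** (Range of a jump). Suppose that $\phi$ is injective on $R(s_0)$. Let $v$ be reachable from $v_0$, and let $v'$ be within distance $b^j$ of $v$. Then:

(i) $\mathrm{Jump}_j(v)$ returns $v'$ with probability at least $1/(2\Lambda)$. If $j\ge1$ and $\kappa$ is the key of $v'$, then $\mathrm{Seek}_j(v,\kappa)$ returns $v'$ with probability at least $1/2$.

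(ii) Each procedure of level $j$ makes at most $(b/\epsilon)^j$ calls in expectation, whatever key it seeks.

*Proof.* Regarding (i), the case $j=0$ holds because there are at most $n+2$ choices. For $j\ge1$, cut a shortest path from $v$ to $v'$ into $b$ possibly empty pieces of length at most $b^{j-1}$. By induction, a trial ends at $v'$ with some probability $p\ge\epsilon$. No other reachable node has key $\kappa$. Hence $\mathrm{Seek}_j(v,\kappa)$ returns $v'$ with probability $p/(p+(1-p)\epsilon)\ge1/2$. Finally, $\mathrm{Jump}_j$ chooses $\kappa$ with probability $1/\Lambda$.

Regarding (ii), the $i$th trial takes place with probability at most $(1-\epsilon)^{i-1}$. By induction, its conditional expected cost is at most $b(b/\epsilon)^{j-1}$. Summing over $i$ gives the bound. ∎

**Theorem 8** (Seeking with small memory). For every $m\ge1$, $\delta$-optimal seeking on $n$-agent games of reach at most $N$ can be solved in
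$$(nN/\delta)^{O(mN^{1/m})}$$
phases of one call each, storing $m$ joint strategies and $O(m\log(nN/\delta))$ further bits.

*Proof.* Assume that $\phi$ is injective on $R(s_0)$. To *check* a key $\kappa$, run $\mathrm{Seek}_m(v_0,\kappa)$ $O(\log\Lambda)$ times, and accept if some run returns a node with that key. Only keys of reachable nodes are accepted. Since $b^m\ge2N$, Lemma 7 shows that such a key is missed with probability at most $\Lambda^{-C}$, for any desired constant $C$.

Checking $(a,\bot)$ tells whether $a$ is the fingerprint of a member of $R(s_0)$. For $u,u'\in R(s_0)$, checking $(\phi(u'),(\phi(u),r,c))$ tells whether some walk from $u$ to $u'$ has $r$ edges and weight $c$. A constant number of nested loops over keys therefore decides (1), computes $\tilde M(R(u))$ from closed walks of length at most $N$, and finds the fingerprint of a maximizer $u$. One more check retrieves $u$ itself. This uses $\Lambda^{O(1)}$ checks and $O(\log\Lambda)$ bits. For large $C$, all checks are correct with probability at least $0.9$.

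The expected number of calls is $\Lambda^{O(1)}(b/\epsilon)^m=\Lambda^{O(mb)}$. Stopping at ten times this bound adds at most $0.1$ to the failure probability, which is then at most $0.25$ in total.

The checkpoint of $\mathrm{Seek}_m$ is the known node $v_0$. The memory thus holds $m-1$ checkpoints, the current node, and $O(m)$ keys and counters. ∎

### B. Seeking with a Large Population

**Theorem 9** (Seeking with large memory). For large $N$ and $\sqrt N\le m\le N$, $\delta$-optimal seeking on games of reach at most $N$ can be solved in
$$(N/\delta)^{O(1)}\,2^{O(\log^2(N/m))}$$
phases of one call each, storing $m$ joint strategies and $O(m\log(N/\delta))$ further bits.

*Proof.* Let $k=\lceil C(N/m)\log N\rceil$ for a large constant $C$, and let $g$ be the least integer with $2^g-1\ge4k\ln N$. Use the tape to color the joint strategies independently and uniformly with $k$ colors. Call those of color $1$ *landmarks*.

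For the analysis, fix a simple path from $u$ to $u'$ for every $u\in R(s_0)$ and $u'\in R(u)$. Also fix a cycle of least mean weight in each reachable sink equilibrium. Two events hold with probability $1-o(1)$:

- Every color has at most $2N/k$ members in $R(s_0)$, by the Chernoff bound.
- No fixed path or cycle contains $2^g-1$ consecutive non-landmarks. There are at most $2N^3$ such segments, and each avoids the landmarks with probability at most $N^{-4}$.

Fix $\mu\in\{0,\dots,P\}$ and subtract it from all edge weights. A *table* $A$ assigns integer values to some joint strategies of one color. Let $\mathrm{Relax}_j(A,\gamma)$ be the table of all $u'$ of color $\gamma$ within distance $2^j$ of $A$. The value of $u'$ is the minimum, over $u$ in $A$, of $A(u)$ plus the weight of a possibly empty walk from $u$ to $u'$ with at most $2^j$ edges.

Computing $\mathrm{Relax}_0$ takes $|A|$ calls. For $j\ge1$,
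$$\mathrm{Relax}_j(A,\gamma)=\min_{\gamma'\in[k]}\mathrm{Relax}_{j-1}\big(\mathrm{Relax}_{j-1}(A,\gamma'),\gamma\big),$$
where the minimum is pointwise and missing entries are infinite. Hence $\mathrm{Relax}_g$ takes at most $(2k)^gN$ calls and stores $O(g)$ tables.

Given a source $u$, let $A_0=\{u\mapsto0\}$ and $A_{i+1}=\mathrm{Relax}_g(A_i,1)$. For one color $\gamma$ at a time, compute
$$\min\{\mathrm{Relax}_g(A_0,\gamma),\ \mathrm{Relax}_g(A_N,\gamma)\}.$$
The landmarks cut every fixed path and cycle into pieces of at most $2^g$ edges. These tables therefore list exactly $R(u)$. Every value is the weight of a walk from $u$. If $u$ lies on a fixed cycle, its own value is at most the weight of that cycle. It follows that $\tilde M(Q)<\mu$ if and only if some source $u\in Q$ gives itself a negative value.

A constant number of nested loops over these lists and over $\mu$ now decides (1) and maximizes $\lfloor\tilde M(Q)\rfloor$. The tables contain $O(gN/k)$ entries, which is at most $m$ for large $C$. The number of calls is $(N/\delta)^{O(1)}(2k)^g$, and
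$$g\log(2k)=O\big((\log(N/m)+\log\log N)^2\big).$$
The term $(\log\log N)^2$ is absorbed by the polynomial factor. ∎

## IV. Limits of Policy Seeking

We first encode a graph in a three-agent game and bound the number of its nodes that a system can remember. We then build two families of hard graphs.

### A. From Mazes to Games

A *maze* is a finite set $V$ with distinct nodes $\rho$ (the root) and $\omega$ (the goal), and with two successor maps $f_0,f_1:V\to V$. Both maps fix $\omega$, neither fixes another node, and $\omega$ is reachable from every node. We say that $v$ *leads to* $v'$ if $f_0(v)=f_1(v)=v'$.

A *naming* is an injection $\nu:V\to\{0,1\}^\ell$ with $\nu(\rho)=0^\ell$. For $a\in\{0,1\}$, put $F_a(\nu(v))=\nu(f_a(v))$, and put $F_a(y)=0^\ell$ if $y$ is not a name. The *maze game* has joint strategies $(x,y,z)\in\{0,1\}^\ell\times\{0,1\}^\ell\times\{0,1\}$ and payoffs
$$J^1=\mathbb 1[x=F_z(y)],\qquad J^2=\mathbb 1[y=x],\qquad J^3=\mathbb 1\big[z=\mathbb 1[x\ne y]\big]. \tag{2}$$

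**Lemma 10** (Maze games). The maze game satisfies Assumption 1. Moreover:

(i) it is weakly acyclic, and its only sink equilibrium is the PNE $(\nu(\omega),\nu(\omega),0)$;

(ii) its reach is at most $6|V|+14$.

*Proof.* Assumption 1 is immediate from (2).

Regarding (i), from any joint strategy, best responses by agent 2 and then agent 3 lead to some $(y,y,0)$. If $y=\nu(\omega)$, this is a PNE. Otherwise agent 1 moves to $F_0(y)\ne y$. Next, agent 3 may switch to $1$, after which agent 1 responds with $F_1(y)$. Agent 2 can copy agent 1 at either point, and agent 3 then returns to $0$ if needed. Thus $(F_a(y),F_a(y),0)$ is reachable for both values of $a$. The stated PNE is therefore reachable from everywhere, so there is no other sink equilibrium.

Regarding (ii), start from $(x_0,y_0,z_0)$. The second coordinate always lies in $\nu(V)\cup\{x_0,y_0\}$. Once agent 1 or agent 2 has moved, we have $x\in\{y,F_0(y),F_1(y)\}$. This leaves at most $2+6(|V|+2)$ joint strategies. ∎

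A *probe* of a string $y$ returns $F_0(y)$ and $F_1(y)$. Probing a node means probing its name. By (2), one probe of $y$ answers any oracle call at $(x,y,z)$, so we may assume that the system makes probes.

The probes for a list of joint strategies also determine all best responses to every mixture over that list. The bounds below therefore cover such mixed best responses, with one call charged per list entry and ties broken independently of the maze.

### B. What the Memory Can Hold

We will draw a random maze on a fixed node set $V$, together with an independent uniformly random naming. By averaging, it suffices to bound the success probability for a fixed tape and a fixed $s_0$. We may thus treat the system as deterministic.

We always have $B\ge\ell$. We let the system store the second coordinate of its output and probe it in an extra phase $T$. Success then implies that $\omega$ is probed.

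For $t\in[T]$ and $\sigma\in\{0,1\}^B$, the *run* $(t,\sigma)$ is the execution of phases $t,\dots,T$ from memory content $\sigma$. There are $T2^B$ runs. From any phase onward, the actual execution coincides with one of them.

**Definition 11** (Held node). A node $v\ne\rho$ is *held* at phase $t$ if, within phases $t,\dots,T$, it is probed and no predecessor of $v$ is probed in a round before the first probe of $v$.

We use this definition in the following form.

**(P)** If $v\ne\rho$ is probed during phases $t,\dots,t'$ and is not held at $t$, then within these phases a predecessor of $v$ is probed in a round before the first probe of $v$.

**Lemma 12** (Few nodes are held). Let $T\ge2$ and $\theta=2|V|T^22^{-\ell}$. Then:

(i) with probability at least $1-\theta$, no node is held at phase 1;

(ii) for every integer $h\ge1$, with probability at least $1-T2^B\theta^h$, fewer than $h$ nodes are held at every phase.

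*Proof.* We may assume $\theta<1$, so that $|V|+T^2\le2^{\ell-1}$. Fix the maze and one run, and reveal the naming gradually. Initially only the name of $\rho$ is known. In each round, first reveal, one probed string at a time, which node that string names, if any. Only then reveal the names in the answers.

Call a probe a *hit* if its string names a node whose name had not yet been revealed. At every point, the unrevealed names form a uniformly random injection into a set of at least $2^\ell-|V|-T^2$ strings. Hence each probe is a hit with conditional probability at most $2|V|2^{-\ell}$. There are at most $T^2$ probes, so $h$ or more hits occur with probability at most $\theta^h$.

Every node held at phase $t$ causes a separate hit in the run that starts from the actual memory at $t$. For (i), this run is fixed in advance. For (ii), take a union bound over all runs. ∎

### C. Small Memory

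The first family forces a system to keep one checkpoint per level of a recursion.

Fix an integer $b\ge2$. A *lock* of level 0 consists of an entrance node leading to an exit node. A lock of level $j\ge1$ consists of $b$ stages and an exit node, arranged as follows.

- Each stage has a fork node, whose two successors are the entrances of two new locks of level $j-1$. We call these the *sublocks*.
- An independent fair coin declares one sublock of each stage *true* and the other *false*.
- The exit of the false sublock leads to $\rho$. The exit of the true sublock leads to the next fork or, in the last stage, to the exit of the lock.
- The entrance of the lock is its first fork.

Form a maze in which $\rho$ leads to the entrance of a lock of level $m$, whose exit leads to $\omega$. Every node other than $\rho$ and $\omega$ has exactly one predecessor. Each level multiplies the size by at most $4b$, so $|V|\le2(4b)^m+2$.

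Call a run *lucky* for a lock $H$ of positive level if, by the end of some phase, it has probed the exits of all $b$ true sublocks of $H$ and of at most one false sublock.

**Lemma 13** (Crossing a lock). The following statements hold.

(i) A fixed run is lucky for a fixed lock with probability at most $(b+1)2^{-b}$.

(ii) Suppose that no run is lucky for any lock. Let $H$ have level $j$, let no node of $H$ be held at phase $t$, and let the exit of $H$ be probed in a phase $t'\ge t$. Then at least $j+1$ nodes of $H$ are held at some phase in $[t,t']$.

*Proof.* Regarding (i), fix the naming and all coins except those of the $b$ stages of the lock. Order the probes within each round by a fixed rule. The coin of a stage affects only the answers at the exits of its two sublocks. Hence the first of these two exits to be probed is the true one with conditional probability $1/2$. A lucky run makes all $b$ of these guesses and gets at least $b-1$ right.

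Regarding (ii), we use induction on $j$. Let $j=0$, and suppose that neither node of $H$ is held at $t'$. By (P), the exit, the entrance and the predecessor of the entrance are probed in three different rounds of phase $t'$. This is impossible.

Let $j\ge1$, and suppose that at most $j$ nodes of $H$ are held at each phase in $[t,t']$. Let $u$ be the last phase in $[t,t']$ at which all held nodes of $H$ lie in a single false sublock, say $H^*$. Such a phase exists, because $t$ qualifies.

The path from the entrance of $H$ to its exit avoids the false sublocks, so none of its nodes is held at $u$. Applying (P) backward along this path shows that the exits of all true sublocks are probed during $[u,t']$.

Now let $H'\ne H^*$ be a false sublock. None of its nodes is held at $u$. If its exit were probed during $[u,t']$, then by induction at least $j$ of its nodes would be held at some phase in $(u,t']$. These would be all the held nodes of $H$, contrary to the choice of $u$. So at most one false exit is probed during $[u,t']$. The run starting from the actual memory at $u$ is then lucky for $H$, a contradiction. ∎

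**Theorem 14** (Lower bound for small memory). Let the positive integers $m,\ell,N,T,B$ satisfy
$$20(8m\ell)^m\le N\le T\le2^{\ell/(20m)},\qquad \ell\le B\le(m+\tfrac12)\ell.$$
For every $(B,T)$-system, there is a maze game in $\mathcal G(\ell,N)$ on which it finds the sink equilibrium with probability at most $1/T$.

*Proof.* Take $b=2m\ell$. By Lemma 10, the reach is at most $12(8m\ell)^m+26\le N$. We also have $b+1\le2|V|\le T$, $\theta\le T^32^{-\ell}$ and $2^{\ell/2}\ge T^{10m}$. Lemmas 12 and 13(i) give three estimates.

- Some node is held at phase 1 with probability at most $\theta\le T^{-3}$.
- At least $m+1$ nodes are held at some phase with probability at most $T2^B\theta^{m+1}\le T^{3m+4}2^{-\ell/2}\le T^{-3}$.
- Some run is lucky for some lock with probability at most $|V|T2^B(b+1)2^{-b}\le T^32^{-\ell/2}\le T^{-3}$.

Suppose that none of these events occurs and that $\omega$ is probed. By (P), the exit of the outermost lock is probed. Lemma 13(ii), with $t=1$, then gives $m+1$ nodes held at one phase, a contradiction. The success probability is thus at most $3T^{-3}\le1/T$. ∎

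### D. Large Memory

Locks give each fork its own false branch, so their size grows as fast as the cost of searching them with checkpoints. We now let many forks share a pool of false branches. The pool is too large to memorize, but sharing keeps the maze small.

Let $h$ and $\Delta\ge16$ be powers of two, and set
$$q=h\Delta/16,\qquad D=h\Delta^3.$$
A *wiring of width $p$* consists of a uniformly random injection $\pi:[p]\to[p+D]$ and a list of $\Delta$ entries for each $i\in[p]$. List $i$ contains $\pi(i)$ at a uniformly random position. Its other entries are uniform on the $D$ numbers outside the image of $\pi$. Given $\pi$, all these choices are independent.

Consider a player with two kinds of moves. It may *open* $i$, which reveals list $i$. It may *test* $\lambda\in[p+D]$, which reveals $\pi^{-1}(\lambda)$ or that there is no preimage. The player *scores* on $i$ if its first test of $\pi(i)$ comes after it has opened $i$.

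**Lemma 15** (Guessing a wiring). A player that opens at most $q$ lists and makes at most $q$ tests scores $2h$ or more times with probability at most $2^{1-h}$.

*Proof.* Call a revealed entry a *repeat* if it equals an earlier revealed entry. The entries $\pi(i)$ are never repeats. Given $\pi$, the positions of its values in the lists, and the past, any other entry is a repeat with probability at most $q\Delta/D$. Hence $q$ or more repeats occur with probability at most
$$\binom{q\Delta}{q}\Big(\frac{q\Delta}D\Big)^q\le\Big(\frac{eq\Delta^2}D\Big)^q=\Big(\frac e{16}\Big)^q\le2^{-h}. \tag{3}$$

At any moment, call a revealed entry a *candidate* if its value is untested and occurs exactly once among all revealed entries. Suppose that $i$ is open and $\pi(i)$ is untested. Then $\pi(i)$ is a candidate. We claim that, given the past, it is uniform among the candidates of list $i$.

To see this, let $\lambda$ and $\lambda'$ be two of these candidates. Exchange the values $\lambda$ and $\lambda'$ throughout the wiring, and then exchange their two positions in list $i$. This bijection preserves the probability of the wiring and every answer given so far. It interchanges the events $\pi(i)=\lambda$ and $\pi(i)=\lambda'$, which proves the claim.

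A tested value is a candidate of at most one list. So each test scores on a list having at least $\Delta/2$ candidates with conditional probability at most $2/\Delta$. The probability of $h$ or more such scores is at most
$$\binom qh\Big(\frac2\Delta\Big)^h\le\Big(\frac e8\Big)^h\le2^{-h}. \tag{4}$$

Every other score is on a list with more than $\Delta/2$ non-candidates, and a non-candidate never becomes a candidate again. Outside the event in (3), at most $2q$ entries have a value that occurs more than once, and at most $q$ further entries have a tested value. Each list scores at most once, so there are at most $6q/\Delta<h$ other scores. Adding (3) and (4) completes the proof. ∎

We next arrange wirings recursively. A *block* of width $p$ has $p$ entrances and $p$ exits. A block of level 0 consists of $p$ nodes, each of which is both an entrance and an exit. A block $H$ of level $j\ge1$ and width $p$ consists of:

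- a block $H'$ of level $j-1$ and width $p$, whose entrances are those of $H$;
- $p$ *forks*, each a complete binary tree with $\Delta-1$ nodes and $\Delta$ outgoing edges;
- a block $H''$ of level $j-1$ and width $p+D$;
- $p$ new nodes, which are the exits of $H$.

These parts are connected by an independent wiring of width $p$. Exit $i$ of $H'$ leads to the top of fork $i$. The outgoing edges of fork $i$ go to the entrances of $H''$ given by list $i$. Exit $\pi(i)$ of $H''$ leads to exit $i$ of $H$. The other exits of $H''$ lead to $\rho$.

By induction, entrance $i$ is joined to exit $i$ by a path, called *lane $i$*. The lanes of a block are disjoint, and every node of a lane after its entrance has exactly one predecessor. The node set does not depend on the wirings. The wiring of $H$ affects only the successors of nodes in its forks and of exits of $H''$.

**Theorem 16** (Lower bound for large memory). Suppose that $\log^2N\le\ell\le B$ and
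$$K=\Big\lfloor\tfrac16\log\tfrac NB\Big\rfloor-5\ge1,\qquad T=2^{K^2}.$$
For every $(B,T)$-system, there is a maze game in $\mathcal G(\ell,N)$ on which it finds the sink equilibrium with probability at most $2^{-K}$.

*Proof.* Let $h$ be the power of two in $[2B,4B)$, and let $\Delta=2^{K+6}$, so that $q=4h2^K$. Take a block of level $K$ and width $D$. Let $\rho$ be the top of a complete binary tree whose $D$ outgoing edges go to the $D$ entrances. One uniformly random exit leads to $\omega$, and the others lead to $\rho$. This is a maze, because every node can reach $\rho$ or $\omega$, and $\rho$ can reach $\omega$.

There are $2^{K+1}-1$ blocks in all, each of width at most $(K+1)D$. Hence
$$|V|\le2^{K+1}(K+1)D\Delta\le h2^{6K+25}\le N/8,$$
and the reach is at most $N$ by Lemma 10.

Fix a block $H$ of positive level, a run, and all randomness except the wiring of $H$. The run then acts as a player in Lemma 15. Its first probe in fork $i$ opens $i$, and its first probe of exit $\lambda$ of $H''$ tests $\lambda$. We stop this player before it exceeds $q$ openings or $q$ tests.

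The hypotheses give $\log N\ge36$. Consequently $K^2$, $K+2$ and $\log N$ are all at most $\ell/36$. Also $h-B\ge\ell$. Lemmas 12 and 15 now give three estimates.

- Some node is held at phase 1 with probability at most $\theta\le NT^22^{-\ell}\le2^{-\ell/2}$.
- At least $h$ nodes are held at some phase with probability at most $T2^B\theta^h\le T2^{B-h}\le2^{-\ell/2}$.
- Some stopped player, for some block and run, scores $2h$ times with probability at most $2^{K+1}T2^B2^{1-h}\le2^{-\ell/2}$.

Suppose that none of these events occurs. We prove the following claim by induction on $j$.

*Claim: during any interval of at most $2^{Kj}$ phases, at most $3h$ distinct exits of any given block of level $j$ are probed.*

For $j=0$, let $X$ consist of $\rho$ and the nodes held at the phase in question, so that $|X|\le h$. The phase has two rounds. By (P), every probed node therefore lies in $X\cup f_0(X)\cup f_1(X)$.

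For $j\ge1$, let $H$ be the block and let the interval start at phase $t$. Cut it into at most $2^K$ intervals of at most $2^{K(j-1)}$ phases. By induction, at most $3h2^K$ exits of $H'$ are probed, and the same holds for $H''$.

If a node of fork $i$ is probed, then by (P) either exit $i$ of $H'$ is probed or a node of that fork is held at $t$. Thus at most $3h2^K+h\le q$ lists are opened. The player that starts from the actual memory at $t$ is therefore not stopped during the interval, and it scores fewer than $2h$ times.

Now suppose that exit $i$ of $H$ is probed and that no node of lane $i$ is held at $t$. By (P), all nodes of the lane are probed during the interval, and their first probes occur in the order of the lane. In particular, fork $i$ is probed before exit $\pi(i)$ of $H''$, so the player scores on $i$. Fewer than $h$ lanes contain a node held at $t$. Hence fewer than $3h$ exits of $H$ are probed, which proves the claim.

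For $j=K$, the claim says that at most $3h$ exits of the outermost block are ever probed. If $\omega$ is probed, then by (P) so is the exit leading to it. Until it is probed, this exit is uniform among the unprobed exits. It is thus among the first $3h$ distinct exits probed with probability at most $3h/D$. Altogether, the success probability is at most
$$3\cdot2^{-\ell/2}+3\Delta^{-3}\le2^{-K}.$$
∎

## V. The Time–Memory Law

We now express both directions in one unit of memory. Let $T^*(m,N)$ be the least $T$ such that, for every $\ell\ge\log^3N$, some $(\lfloor(m+\frac12)\ell\rfloor,T)$-system solves sink seeking on $\mathcal G(\ell,N)$. Such a system has room for $m$ policies, and the extra half policy leaves room for counters.

**Theorem 17** (Time–memory law). As $N\to\infty$, the following hold uniformly in $m$:

(i) if $1\le m\le\log N$, then $\log T^*(m,N)=\tilde\Theta(N^{1/m})$;

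(ii) if $\log N\le m\le N$, then $\log T^*(m,N)=\Theta\big(\log N+\log^2(N/m)\big)$.

Both statements also hold for $\delta$-optimal seeking, for every fixed $\delta\in(0,1)$.

*Proof.* It suffices to prove the upper bounds for $\delta$-optimal seeking and the lower bounds for sink seeking.

We first show that, on $\mathcal G(\ell,N)$, the system of Theorem 8 needs only $\ell+O(1)$ bits per joint strategy. Consider $(x,y,z)$ on a walk from $s_0$. If agents 1 and 2 have not moved, then $z$ determines it. If agent 1 was the last of the two to move, then $x$ is the best response to $(y,z')$ for some bit $z'$, and we store $(y,z',z)$. The case of agent 2 is symmetric, and two more bits record the case.

The first round of a phase recovers the omitted policy, and the second makes the call required by $\mathrm{Jump}_0$. The new description and the new key are then known. Hence the system uses $m\ell+O(m\log N)$ bits, which is within the allowance for $m\le\log N$.

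Regarding (i), Theorem 8 gives $\log T^*=O(mN^{1/m}\log N)$. For the lower bound, let
$$\ell=\big\lfloor(N/20)^{1/m}/(8m)\big\rfloor.$$
If $\ell<\log^3N$, then $N^{1/m}=O(\log^4N)$ and there is nothing to prove. Otherwise $T=\lfloor2^{\ell/(20m)}\rfloor$ is at least $N$ for large $N$, and Theorem 14 gives
$$\log T^*\ge\ell/(20m)=\Omega(N^{1/m}/m^2).$$

Regarding (ii), for $m\le4\sqrt N$ we use Theorem 8 with $\lfloor\log N\rfloor$ levels. This gives $\log T^*=O(\log^2N)$, as required in this range. For larger $m$, we use Theorem 9 with $\lfloor m/3\rfloor$ joint strategies.

For the lower bound, take $\ell=\lceil\log^3N\rceil$. If $N/m\ge2^{\sqrt{\log N}}$, then $\log(N/B)\ge\frac12\log(N/m)$ for large $N$. Theorem 16 gives $\log T^*=\Omega(\log^2(N/m))$, which is also $\Omega(\log N)$.

In the remaining case we need only $\log T^*=\Omega(\log N)$. Use the maze that is a path with $\lfloor N/7\rfloor$ nodes, and let $T=\lfloor N/15\rfloor$. By Lemma 12(i), with probability $1-o(1)$ no node is held at phase 1. By (P), the system then advances by at most one node per round and does not reach $\omega$. ∎

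**Corollary 18** (Value of memory). The following statements hold.

(i) $T^*(m,N)$ is polynomial in $N$ if and only if $m\ge N/2^{O(\sqrt{\log N})}$.

(ii) For every fixed $m$ and all large $\ell$, there is a class of weakly acyclic three-agent games on which sink seeking takes $O(\ell^m)$ phases with $(m+1)\ell+O(\log\ell)$ bits, but requires $T\ge2^{\Omega(\ell)}$ with $(m+\frac12)\ell$ bits.

*Proof.* Statement (i) follows from Theorem 17(ii), since $T^*$ is nonincreasing in $m$.

Regarding (ii), take the lock games in the proof of Theorem 14, with $N=20(8m\ell)^m$. That proof gives the lower bound. For the upper bound, note that two oracle calls implement a probe. To cross a stage, keep its fork and cross the first sublock recursively. If the exit leads to $\rho$, return to the fork and cross the second sublock. This stores $m+1$ names and $O(m)$ counters, and it probes each node at most twice. ∎

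## VI. Conclusion

We have determined how memory limits policy seeking by best responses. Each of the first few stored policies lowers the exponent in $\exp(N^{1/m+o(1)})$. A logarithmic number of checkpoints gives quasi-polynomial time, and only an almost linear population gives polynomial time. Selecting a nearly best reachable sink equilibrium obeys the same law as finding any sink equilibrium.

The lower bounds are worst-case statements about oracle access, and they use policies much longer than $\log N$ bits. For policies of $O(\log N)$ bits, the payoff table has polynomial size, and a bound like Theorem 16 would separate deterministic from nondeterministic logarithmic space. It remains open to determine the logarithmic factors in Theorem 17(i), and to identify structural conditions on the underlying stochastic game under which a small memory suffices for polynomial time.
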